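# A Square-Root Law for Subset-of-Data Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many of $N$ datapoints are needed to train a Gaussian process regression model. The answer follows from an extrapolation inequality that holds for arbitrary kernels and inputs: the expected log Bayes factor of a correct model against any other is at most of order $(\kappa N/M)^2$ times its value on a random subset of size $M$. Here $\kappa$ bounds the second moment of the targets relative to the noise variance. We also prove a high-probability version, which does not require Gaussian data.

Consequently, if a family with $k$ hyper-parameters contains the mean and covariance of the targets, then maximizing the marginal likelihood of $\tilde O(\kappa\sqrt{kN/\varepsilon})$ random points maximizes that of all $N$ points, up to $\varepsilon$ nats per point. This size is optimal up to logarithms, even among methods that see all inputs and select targets adaptively. In contrast, estimating the value of the marginal likelihood can require $\Omega(N/\log N)$ points.

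## 1 INTRODUCTION

Training a Gaussian process (GP) means maximizing a marginal likelihood whose exact evaluation takes $O(N^3)$ operations. A common remedy is to train on a random subset (Chalupka et al., 2013; Wang et al., 2019) or on an average over random batches (Deisenroth and Ng, 2015; Chen et al., 2021). It has been unclear how large the subset must be for the result to be good on the full dataset.

Bartels et al. (2023a) approach this problem through the curve $n\mapsto\log p(y_{:n})$. They observe that it often becomes linear, and they stop the Cholesky decomposition once its endpoint can be extrapolated. This is effective on redundant data. For general data, we show that the endpoint cannot be estimated from $o(N/\log N)$ points. Training, however, does not need the endpoint. It needs a guarantee that a model which keeps up with the best one on the subset will not fall far behind later.

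We therefore ask: 1) how fast can the gap between the curves of two models grow, 2) when is it safe to stop and commit to a model, and 3) can a carefully chosen subset do better than a random one?

We show that the gap grows at most quadratically (Theorems 2 and 3). It is therefore safe to stop after about $\sqrt N$ points (Theorem 4 and Corollary 5). In the worst case, no selection rule improves on this by more than logarithmic factors (Theorem 6). The results need no smoothness, stationarity, eigenvalue decay or identifiability, and no condition on the inputs.

## 2 BACKGROUND

We write $y_{:n}$ for the first $n$ targets in a uniformly random order, drawn independently of $y$. For an index set $S$, $y_S$ and $K_{SS}$ denote the subvector and submatrix. We set $a^+=\max(a,0)$, and $a\lesssim b$ means $a\le Cb$ for a constant $C$.

### 2.1 Gaussian process regression

Fix the inputs $x_1,\dots,x_N$; if they are random, condition on them. A GP regression model is then a Gaussian law $\mathcal N(m,K)$ for $y\in\mathbb R^N$, where $K$ is the kernel matrix plus the noise covariance. Its density at $y$ is the marginal likelihood. We choose units in which a lower bound on the noise variance equals one, and define

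$$\mathcal G_\kappa=\{\mathcal N(m,K):\ K\succeq I,\ \ m_i^2+K_{ii}\le\kappa\text{ for all }i\}.$$

The largest eigenvalue of $K$ may be of order $\kappa N$. For two models with densities $p$ and $p'$, the log Bayes factor after $n$ points is

$$L_n=\log p(y_{:n})-\log p'(y_{:n}).$$

### 2.2 Background on the Cholesky decomposition

After a blocked Cholesky decomposition has processed a set $A$, the downdated matrix on the remaining indices $R$ is

$$\Sigma=K_{RR}-K_{RA}K_{AA}^{-1}K_{AR}.$$

This is the predictive covariance of $y_R$, and $\Sigma\succeq I$. In a random order, the next block is a random principal submatrix of $\Sigma$. We take from Bartels et al. (2023a) the idea of using that block to control all remaining points, and apply it to the difference between two decompositions.

### 2.3 Related work

The closest work is that of Bartels et al. (2023a). They bound the value of $\log p(y)$ in expectation, assuming that prediction errors decrease with more data. Bartels et al. (2023b) give a high-probability stopping rule for the log-determinant.

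Chen et al. (2021) analyze minibatch training of the signal and noise variances, for a well-specified kernel of known shape and prescribed eigenvalue decay. Hayashi et al. (2020) bound the prediction error of subsampling using graphons. Allison et al. (2023, 2026) show that the error of nearest-neighbor prediction becomes insensitive to the hyper-parameters as $N\to\infty$. The theory of the maximum likelihood estimate itself depends strongly on the kernel and the design (Zhang, 2004; Qaqish et al., 2026). We are not aware of an earlier bound on the full-data loss of subset training that is uniform over kernels and inputs.

Several ingredients have precedents. A squared sampling fraction appears in covariance estimation with missing entries (Lounici, 2014). The bound on an expected projection in Lemma 9 is a variant of one by Qu et al. (2016). Lemma 11 is a standard step in Nyström analysis (Bach, 2013). Controlling likelihood ratios through the Bhattacharyya distance is classical (Barron and Cover, 1991). Our hard instance adapts the Gaussian distinguishing problem of Aaronson and Ambainis (2015), with a random orthogonal matrix as in Tal (2020).

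## 3 METHODOLOGY

This section states the results. All proofs are in the appendix.

### 3.1 Intuition on the quadratic extrapolation

Suppose the inputs form $N/2$ close pairs that are far from each other. Two length scales can be told apart only on complete pairs. A random subset of size $M$ contains about $M^2/(2N)$ of them, so the log Bayes factor grows quadratically and is invisible for $M\ll\sqrt N$.

One might expect worse examples, since the marginal likelihood involves interactions of every order through $K^{-1}$. For general distributions they exist: a parity constraint on $j$ variables is invisible until all $j$ are observed. The same holds for a linear constraint in a noise-free Gaussian model. We show that, with observation noise, pairs already give the worst exponent.

### 3.2 Bounds on the log Bayes factor

Throughout, $4\le M\le N$ and $\rho=N/M$.

**Assumption 1.** The targets are $y=m+V\xi$, where the entries of $\xi$ are independent, centered, of unit variance, and satisfy $\mathbb E\exp(\xi_j^2/\psi^2)\le2$. The Gaussian law with the same two moments, $P=\mathcal N(m,VV^\top)$, belongs to $\mathcal G_\kappa$.

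This covers draws from a GP, also with non-Gaussian noise. It also covers a fixed bounded regression function with independent sub-Gaussian noise. From now on $p$ is the density of $P$, and $p'$ is the density of an arbitrary $P'\in\mathcal G_\kappa$.

**Theorem 2.** Under Assumption 1,

$$\mathbb E L_N\le(1+3\kappa\rho)^2\,\mathbb E L_M .$$

Thus a random subset retains a fraction of order $(M/\kappa N)^2$ of the Kullback–Leibler divergence between any two models in $\mathcal G_\kappa$. This order is optimal for $\kappa\ge2$ (Appendix F.1).

Selecting among many models requires exponential tails. These cannot come from concentration around the mean, because a single large eigenvalue can make $L_M$ fluctuate as much as its mean. We instead compare the realized values of $L_N$ and $L_M$.

For $t\ge1$, put $\bar t=t$ if $\xi$ is Gaussian, and $\bar t=t\log(\kappa N)$ otherwise. Constants are absolute in the first case and depend only on $\psi$ in the second. Let $v\in[1,\kappa]$ be the largest predictive variance of an unprocessed target, under $P$ or $P'$, given the first $\lfloor M/2\rfloor$ points.

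**Theorem 3.** Under Assumption 1, for every $t\ge1$, with probability at least $1-e^{-t}$ we have $L_M\ge-C\bar t$ and

$$L_N\le C\big(v^2\rho^2+\kappa\rho(\bar t+\log N)\big)\,\big(L_M^++\bar t\big).\tag{1}$$

### 3.3 Stopping strategy

Let $\{P_\theta\}_{\theta\in\Theta}\subset\mathcal G_\kappa$ be a family of models. The regret of $\theta$ on the full dataset is

$$\operatorname{Reg}(\theta)=\sup_{\theta'}\log p_{\theta'}(y)-\log p_\theta(y).$$

Let $S_1,\dots,S_q$ be uniformly random subsets of size $M$. They may depend on each other, but are independent of $y$. We train by maximizing

$$\frac1q\sum_{j=1}^q\log p_\theta(y_{S_j}).\tag{2}$$

The case $q=1$ is the subset-of-data method. A random partition gives the objective of distributed GPs, and the average over all subsets gives the objective of minibatch training. Let $\bar L(\theta)$ be the value of (2) at $P$ minus its value at $P_\theta$, and let $L_N(\theta)=\log p(y)-\log p_\theta(y)$.

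Given $\delta\in(0,1)$, we consider two kinds of families:

- $\Theta$ is finite. Then set $t=\log(4|\Theta|/\delta)$.
- $\Theta=[0,1]^k$, and the entries of $m_\theta$ and $K_\theta$ are $G_0$-Lipschitz in the maximum norm, with $G_0\ge1$. Then set $t=k\log(\kappa NG_0/\delta)$.

The second kind includes squared exponential and Matérn kernels whose amplitude, noise and length scales range over compact positive intervals.

**Theorem 4.** Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,

$$\max\{\operatorname{Reg}(\theta),L_N(\theta)\}\le C\big(\kappa^2\rho^2+\kappa\rho(\bar t+\log N)\big)\big(\bar L(\theta)^++\bar t\big).$$

The theorem does not require $P$ to belong to the family. When it does, a maximizer of (2) has $\bar L\le0$, and we obtain the square-root law.

**Corollary 5.** Suppose also that $P$ belongs to the family and that $\hat\theta$ maximizes (2) up to an additive error $\bar t$. Then $\operatorname{Reg}(\hat\theta)\le\varepsilon N$ with probability at least $1-\delta$, provided that

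$$M\ge C\kappa\left(\sqrt{N\bar t/\varepsilon}+\bar t(\bar t+\log N)/\varepsilon\right).$$

### 3.4 Optimality of the stopping strategy

We compare against methods that know all inputs and models, have unlimited computation, and read at most $M$ targets of their choice. Put $\ell=1$ if the choice precedes the reading of any target, and $\ell=\log^4N$ if it may be adaptive.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $1\le k\le cN$ and $M\le cN/\sqrt\ell$. Then there is a family of $2^k$ centered models in $\mathcal G_\kappa$ such that every such method, for data drawn from some member, has with probability at least $1/7$

$$\operatorname{Reg}(\hat\theta)\ge c\min\{N,\ \kappa^2\rho^2k/\ell\}.$$

For $2^k$ models, well-specified Gaussian data and constant $\delta$, Theorem 4 gives regret $O(\kappa^2\rho^2k)$ whenever $k+\log N\lesssim\kappa\rho$. In this range, as long as the rate is below $N$, a random subset is minimax optimal up to a constant among all selections based on the inputs. This includes farthest-point, nearest-neighbor and pivoted Cholesky selection.

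Two further results delimit the square-root law. The first shows that it does not extend to evaluating the objective.

**Proposition 7.** There are constants $\kappa,c$ such that the following holds for large $N$. Take the kernel $(\kappa-1)\mathbf 1[x=x']$ with unit noise, i.i.d. inputs, and targets drawn from this model. Any estimator that uses $M$ random datapoints and, for every input distribution, is within $N$ of $\log p(y)$ with probability $0.95$ needs $M\ge cN/\log N$.

The second shows that some relation between the family and the data is necessary.

**Proposition 8.** There are two GP models with $\kappa=2$ and two datasets with bounded entries such that every method that sees only $M$ random datapoints has, on one of the datasets, regret at least $N/4$ with probability at least $(1-M/N)/2$.

### 3.5 Practical implementation

The method is an ordinary Cholesky decomposition on shuffled data. For fixed $\kappa,k,\varepsilon$ and $q=1$, each evaluation of (2) takes $\tilde O(N)$ kernel evaluations and $\tilde O(N^{3/2})$ operations. Replacing $\delta$ by $\delta/N$ makes Theorem 4 hold for all $M$ at once, so the subset size may depend on the data.

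The guarantee carries over to prediction. For Gaussian data and finite $\Theta$, let $\beta_n(\theta)$ be the Bhattacharyya distance between the predictive laws of the $n$-th target under $P$ and $P_\theta$, given all earlier targets. By successive conditioning, $\exp(\sum_n\beta_n(\theta)-L_N(\theta)/2)$ has mean one. Hence, with probability at least $1-\delta$,

$$\sum_{n=1}^N\beta_n(\theta)\le L_N(\theta)/2+t\qquad\text{for all }\theta .$$

Under Corollary 5, the predictions made with $\hat\theta$ are therefore within distance $O(\varepsilon)$ of the optimal ones, on average over the whole dataset.

## 4 CONCLUSIONS

Evidence against a GP model accumulates at most quadratically in the size of a random subset. For a well-specified family, about $\sqrt N$ points therefore suffice to optimize the marginal likelihood of $N$ points, although evaluating it can take nearly all of them. The matching lower bound makes precise the empirical finding that random subsets are hard to improve on.

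These are worst-case results with unoptimized constants, and redundant data may permit much earlier stopping. They concern the objective (2) and do not show that a particular optimizer finds its maximum.

## References

Aaronson, S. and Ambainis, A. (2015). Forrelation: a problem that optimally separates quantum from classical computing. *STOC*.

Allison, R. et al. (2023). Leveraging locality and robustness to achieve massively scalable Gaussian process regression. *NeurIPS*.

Allison, R., Maciazek, T. and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.

Bartels, S., Stensbo-Smidt, K., Moreno-Muñoz, P., Boomsma, W., Frellsen, J. and Hauberg, S. (2023a). Adaptive Cholesky Gaussian processes. *AISTATS*.

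Bartels, S., Boomsma, W., Frellsen, J. and Garreau, D. (2023b). Kernel-matrix determinant estimates from stopped Cholesky decomposition. *JMLR*.

Chalupka, K., Williams, C. and Murray, I. (2013). A framework for evaluating approximation methods for Gaussian process regression. *JMLR*.

Chen, H., Zheng, L., Al Kontar, R. and Raskutti, G. (2021). Gaussian process inference using mini-batch stochastic gradient descent. arXiv:2111.10461.

Deisenroth, M. and Ng, J. W. (2015). Distributed Gaussian processes. *ICML*.

Hayashi, K., Imaizumi, M. and Yoshida, Y. (2020). On random subsampling of Gaussian process regression: a graphon-based analysis. *AISTATS*.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli*.

McDiarmid, C. and Reed, B. (2006). Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms*.

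Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Qu, Z., Richtárik, P., Takáč, M. and Fercoq, O. (2016). SDNA: stochastic dual Newton ascent for empirical risk minimization. *ICML*.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*

Tal, A. (2020). Towards optimal separations between quantum and randomized query complexities. *FOCS*.

Tropp, J. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*

Wang, K. et al. (2019). Exact Gaussian processes on a million data points. *NeurIPS*.

Wu, Y. and Yang, P. (2018). Sample complexity of the distinct elements problem. arXiv:1612.03375.

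Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *JASA*.

## A NOTATION

For symmetric $\Delta$ and $G\succ0$, define

$$J(\Delta,G)=\operatorname{tr}[(\Delta G^{-1})^2],\qquad J_S(\Delta,G)=J(\Delta_{SS},G_{SS}).$$

The form $\operatorname{tr}(\Delta X\Delta Y)$ increases in each of $X,Y\succeq0$, so $J$ decreases in $G$.

Let $L$ be the log-likelihood ratio of $\mathcal N(\mu,\Sigma)$ to $\mathcal N(\mu',\Sigma')$. Put $d=\mu-\mu'$, $\Delta=\Sigma-\Sigma'$ and $G=\Sigma+\Sigma'$. Under the first law, $\mathbb Ee^{-L/2}=e^{-\beta}$, where the Bhattacharyya distance $\beta$ satisfies

$$4\beta=d^\top G^{-1}d-\log\det\big(I-(G^{-1/2}\Delta G^{-1/2})^2\big)\ge d^\top G^{-1}d+J(\Delta,G).\tag{3}$$

An event is *likely* if it fails with probability at most $Ce^{-t}$. It suffices to show that the conclusions of Theorem 3 are likely, since increasing $t$ by a constant only changes $C$. Lemmas 9–11 are proved in Appendix G.

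## B PROOF FOR THE BOUND IN EXPECTATION

Write $P=\mathcal N(m,K)$ and $P'=\mathcal N(m',K')$. Put $d=m-m'$, $\Delta=K-K'$ and $K_z=K'+z\Delta$. For a fixed set $S$, the expected log Bayes factor depends only on the first two moments of $y$. Taylor's formula for $z\mapsto-\log\det (K_z)_{SS}$ shows that it equals

$$\tfrac12d_S^\top(K'_{SS})^{-1}d_S+\tfrac12\int_0^1(1-z)J_S(\Delta,K_z)\,dz.\tag{4}$$

Each $K_z$ has diagonal at most $\kappa$ and satisfies $K_z+3\kappa\rho I\preceq(1+3\kappa\rho)K_z$. By Lemma 9, averaging over a uniform $M$-subset retains at least a fraction $(1+3\kappa\rho)^{-1}$ of the full-data value of the first term, and a fraction $(1+3\kappa\rho)^{-2}$ of the second. This proves Theorem 2. ∎

## C PROOF FOR THE HIGH-PROBABILITY BOUND WITH GAUSSIAN DATA

Let $A$ contain the first $s=\lfloor M/2\rfloor$ indices, $R$ the other $n=N-s$, and $B\subseteq R$ the next $b=M-s$. Then $N/s\le3\rho$ and $\rho\le n/b\le2\rho$. Given $A$ and $y$, the set $B$ is uniform in $R$.

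Let $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$ be the two predictive laws of $y_R$ given $y_A$, with $d,\Delta,G$ as in (3). Put

$$\tau=t+\log N,\qquad Z=L_M^++t,\qquad\Lambda=1+48\kappa\rho\tau .$$

**Step 1: the first half removes large eigenvalues.** Write $K=I+\Phi^\top\Phi$, with columns $\|\phi_i\|^2\le\kappa$, and let $F_A=\sum_{i\in A}\phi_i\phi_i^\top$. By the Woodbury identity,

$$\Sigma=I+\Phi_R^\top(I+F_A)^{-1}\Phi_R .$$

By Lemma 11, it is likely that $\Phi\Phi^\top\preceq48\kappa\rho\tau(I+F_A)$. The same argument applies to $K'$. Next apply the second inequality of Lemma 11 to $B$ and vectors with Gram matrix $G$, which gives $\|G_{BB}\|\le2\|G\|b/n+32\kappa\tau$. It is therefore likely that

$$I\preceq\Sigma,\Sigma'\preceq\Lambda I,\qquad\|G_{BB}\|\lesssim\kappa\tau.\tag{5}$$

**Step 2: the models are close on the second half.** Let $\beta$ be the Bhattacharyya distance between the two predictive laws of $y_B$. We have $\mathbb Ee^{-L_s}=\mathbb Ee^{-L_M}=1$ and

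$$\mathbb E[e^{-(L_M-L_s)/2}\mid A,B,y_A]=e^{-\beta}.$$

By Markov's inequality, it is likely that $L_s,L_M\ge-t$ and $0\le\beta\le(L_M-L_s)/2+t$. Together with (3), this gives

$$L_s\le2Z,\qquad d_B^\top G_{BB}^{-1}d_B+J_B(\Delta,G)\le6Z.\tag{6}$$

**Step 3: the predictive covariances are close on $R$.** Apply Lemma 10 conditionally on $A$, with $u=2v$. By (6), it is likely that

$$J_*:=J(\Delta,G+28v\rho I)\lesssim Z.$$

Let $w_j\in[1/\Lambda,\Lambda]$ be the eigenvalues of $W=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$, and put $a=1+28v\rho$. The matrix $G+28v\rho I$ is dominated by both $\Sigma+a\Sigma'$ and $a\Sigma+\Sigma'$. Hence

$$J_*\ge\sum_j\frac{(w_j-1)^2}{(w_j+a)^2}\qquad\text{and}\qquad J_*\ge\sum_j\frac{(w_j-1)^2}{(aw_j+1)^2}.$$

For $1\le w\le\Lambda$ we have $(w+a)^2/w\le2(\Lambda+a^2)$. For $1/\Lambda\le w<1$ the same bound holds for $(aw+1)^2/w$. Thus

$$D:=\sum_j\frac{(w_j-1)^2}{w_j}\le4(\Lambda+a^2)J_*\lesssim(\kappa\rho\tau+v^2\rho^2)Z.\tag{7}$$

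**Step 4: the predictive means are close on $R$.** Given $A$, the variable $\mu_i-m_i$ is centered Gaussian under $P$, with variance at most $\kappa$. The same holds for $\mu_i'-m_i'$ under $P'$. Changing measure in the second case,

$$\mathbb E\,e^{(\mu_i-m_i)^2/(4\kappa)}\le\sqrt2,\qquad\mathbb E\,e^{-L_s+(\mu'_i-m'_i)^2/(4\kappa)}\le\sqrt2 .$$

Use Markov's inequality, a union bound over $i$, the bound $L_s\le2Z$, and $m_i^2,m_i'^2\le\kappa$. It is then likely that $\|d\|_\infty^2\lesssim\kappa(Z+\tau)$.

Given $(A,y_A)$, the vector $d$ is fixed. By the scalar case of the Chernoff bound (12), it is likely that

$$\frac bn\|d\|^2\le2\|d_B\|^2+8t\|d\|_\infty^2 .$$

By (5) and (6), $\|d_B\|^2\lesssim\kappa\tau Z$. Since $t\le\min(\tau,Z)$, we obtain

$$\|d\|^2\lesssim\kappa\rho\tau Z.\tag{8}$$

**Step 5: the remaining Bayes factor.** Condition on $(A,y_A)$, with $A$ satisfying the first part of (5). Write $y_R=\mu+\Sigma^{1/2}\gamma$ with $\gamma$ standard Gaussian. Then

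$$L_N-L_s=\tfrac12\gamma^\top(W-I)\gamma-\tfrac12\log\det W+z^\top\gamma+\tfrac12d^\top\Sigma'^{-1}d,$$

where $z=\Sigma^{1/2}\Sigma'^{-1}d$ satisfies $\|z\|^2\le\Lambda\|d\|^2$.

Take $\eta=1/(2\Lambda)$, so that $\eta|w_j-1|\le\frac12$. Gaussian integration, with $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, gives

$$\log\mathbb Ee^{\eta(L_N-L_s)}\le\frac\eta2\sum_j\big(w_j-1-\log w_j+\eta(w_j-1)^2\big)+\eta^2\|z\|^2+\frac\eta2\|d\|^2 .$$

Since $w-1-\log w\le(w-1)^2/w$ and $\eta\le1/w_j$, this is at most $\eta(D+\|d\|^2)$. Hence it is likely that

$$L_N\le L_s+D+\|d\|^2+2\Lambda t .$$

Inserting (6)–(8) proves (1). ∎

## D PROOF FOR THE HIGH-PROBABILITY BOUND WITH NON-GAUSSIAN DATA

We replace the data by a nearly Gaussian vector with comparable Bayes factors.

Call $x$ *regular* if $x=O\xi'$, where $OO^\top=I$ and $\xi'$ is as in Assumption 1 with constant $\max(\psi,2)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian tail bound state that, for fixed symmetric $Q$ and a fixed vector $a$, it is likely that

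$$|x^\top Qx-\operatorname{tr}Q+a^\top x|\lesssim\sqrt t\,(\|Q\|_F+\|a\|)+t\|Q\|.\tag{9}$$

**Only $O(t)$ directions matter.** Fix the order of the data and $n\in\{M,N\}$. Consider $L_n$ as a function of $x=K^{-1/2}(y-m)$. In suitable orthonormal coordinates,

$$L_n(x)=\tfrac12\sum_{j\le n}\big[(\sqrt{w_j}\,x_j+z_j)^2-x_j^2-\log w_j\big],\qquad\kappa N\ge w_1\ge\dots\ge w_n\ge\frac1{\kappa N}.$$

Let $r=\lceil C_1t\rceil$ for a large constant $C_1$, and let $h(w)=w-1-\log w$. Define

$$U_n(x)=\tfrac12\sum_{j\le\min(r,n)}(\sqrt{w_j}\,x_j+z_j)^2,\qquad D_n=\tfrac12\sum_{j>r}\big(h(w_j)+z_j^2\big).$$

We claim that, for any regular $x$, it is likely that

$$|L_n(x)-U_n(x)-D_n|\le\tfrac12\big(U_n(x)+D_n\big)+C\bar t.\tag{10}$$

The terms $x_j^2+\log w_j$ with $j\le r$ contribute $O(\bar t)$ by (9). This proves (10) if $r\ge n$.

Otherwise put $w_*=\max(1,w_{r+1})$. The terms with $j>r$ have total mean $D_n$. Since $(w-1)^2\le2\max(1,w)h(w)$, inequality (9) bounds their deviation by

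$$C\big(\sqrt{tw_*D_n}+tw_*\big)\le D_n/2+C_2tw_*,$$

where $C_2$ does not depend on $C_1$. For large $C_1$, (9) also gives $\sum_{j\le r}(x_j+z_j/\sqrt{w_j})^2\ge r/2$, and so $U_n(x)\ge w_{r+1}r/4$. With $C_1\ge8C_2$, this yields $C_2tw_*\le U_n(x)/2+C_2t$ and proves (10). In particular, it is likely that $L_M\ge-C\bar t$.

**Replacement.** Let $\Pi$ project onto the span of the at most $2r$ directions on which $U_M$ and $U_N$ depend. Let $\gamma$ be an independent standard Gaussian vector, put $\omega=(\kappa N)^{-1/2}$, and set

$$\tilde x=\Pi\big(\sqrt{1-\omega^2}\,x+\omega\gamma\big)+(I-\Pi)\gamma .$$

Both $x$ and $\tilde x$ are regular. It is likely that $\|\Pi x\|^2+\|\Pi\gamma\|^2\lesssim t$, and then $\|\Pi(\tilde x-x)\|\lesssim\omega\sqrt t$. The function $\sqrt{U_n}$ is $\omega^{-1}$-Lipschitz in $\Pi x$. So each of $U_n(x)$ and $U_n(\tilde x)$ is at most twice the other plus $Ct$. Applying (10) to both vectors, it is likely that

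$$L_N(x)\le6L_N(\tilde x)+C\bar t,\qquad L_M(\tilde x)\le6L_M(x)+C\bar t.\tag{11}$$

At a point $u$, the density of $\tilde x$ relative to the standard Gaussian is at most $\omega^{-2r}e^{\|\Pi u\|^2/2}$. On the likely event $\|\Pi\tilde x\|^2\lesssim t$, this is at most $e^{C_3\bar t}$, uniformly in the order of the data.

Apply Appendix C with parameter $(C_3+1)\bar t$ and average over the order. It follows that $\tilde x$ is likely to satisfy (1). By (11), so is $x$, with a larger constant. This completes the proof of Theorem 3. ∎

## E PROOF FOR THE STOPPING STRATEGY

Let $\Theta$ be finite, fix $\theta$, and let $L^{(j)}$ be the log Bayes factor on $S_j$. For each batch, inequality (1) with $v$ replaced by $\kappa$ fails with probability at most $e^{-t}$. By Markov's inequality, it holds for at least half of the batches with probability at least $1-2e^{-t}$. In that case

$$L_N(\theta)\lesssim\big(\kappa^2\rho^2+\kappa\rho(\bar t+\log N)\big)\Big(\frac1q\sum_j(L^{(j)})^++\bar t\Big).$$

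The average equals $\bar L(\theta)+\frac1q\sum_j(-L^{(j)})^+$. The first assertion of Theorem 3 holds for all $t\ge1$, and the ratio $\bar t/t$ does not depend on $t$. So each $(-L^{(j)})^+$ has a bounded exponential moment at scale $C\bar t/t$. By Jensen's inequality, so does their average, which is therefore $O(\bar t)$ with probability at least $1-e^{-t}$.

Theorem 3 with $M=N$ also gives $L_N(\theta)\ge-C\bar t$ with that probability. A union bound over $\Theta$ and the identity

$$\operatorname{Reg}(\theta)=L_N(\theta)-\min_{\theta'}L_N(\theta')$$

prove Theorem 4 for finite families.

For a Lipschitz family, $\|y\|^2\le2\kappa N/\delta$ with probability at least $1-\delta/2$. On this event, $K_\theta\succeq I$ implies that $\theta\mapsto\log p_\theta(y_S)$ is $O(\kappa N^2G_0/\delta)$-Lipschitz for every $S$. A grid of $(C\kappa N^2G_0/\delta)^k$ points thus approximates all these functions within one. Apply the finite case to the grid with failure probability $\delta/2$.

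Corollary 5 follows because $\bar L(\hat\theta)\le\bar t$. ∎

## F PROOFS FOR THE LOWER BOUNDS

### F.1 Proof of Theorem 6

**Construction.** Form $k$ independent blocks of size $n=2\lfloor N/(2k)\rfloor$. Leftover targets are independent standard Gaussians in every model. In this proof, $m$ denotes the integer $\lceil\max(16M/k,\log n)\rceil$. Taking $c$ small makes $n$ large and $m/n$ small.

We need a matrix $H=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$, with $U$ orthogonal of order $n/2$, such that for all $|S|\le m$,

$$\|H_{SS}\|\le\alpha:=C\sqrt{(m/n)\log(en/m)}\le\tfrac12,\qquad\|H_{SS}\|_F^2\lesssim m^2/n .$$

Draw $U$ uniformly from $SO(n/2)$. A function that is 1-Lipschitz in the Frobenius norm exceeds its mean by $x$ with probability at most $e^{-c'nx^2}$ (Meckes, 2019, Theorem 5.17). There are at most $(en/m)^{2m}$ submatrices of $U$ of size $m\times m$.

For the first bound, apply this concentration to the centered functions $a^\top Ub$, where $a,b$ range over $\frac14$-nets of size $9^m$ for each submatrix. For the second, apply it to the Frobenius norm of each submatrix, whose mean is at most $m\sqrt{2/n}$, and use $m\ge\log n$. A union bound shows that $H$ exists.

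Let $\ell_n=1$ in the non-adaptive case and $\ell_n=\log^4n$ otherwise. For a small constant $c_1$, set

$$\eta^2=c_1\min\{1,\ \kappa^2n/(m^2\ell_n)\}.$$

Then $n\eta^2\gtrsim\min\{n,\kappa^2\rho^2/\ell\}$, which is large when $c$ is small. For $\theta\in\{0,1\}^k$, give block $a$ the covariance

$$\kappa(I+rH),\qquad r=1-(1+\theta_a\eta)/\kappa\in[0,1).$$

Its diagonal is $\kappa$. Its smallest eigenvalue is $1+\theta_a\eta$, on an eigenspace of $H$ of dimension $n/2$. All models therefore lie in $\mathcal G_\kappa$.

By (3), the two laws of a block have Bhattacharyya distance $\beta\ge n\eta^2/72$. The true bit beats the false one by at least $\beta$ nats, except with probability $e^{-\beta/2}\le1/8$.

**Information in $m$ targets.** We show that $m$ targets from one block carry Fisher information $\mathcal I(r)\lesssim m^2\ell_n/n$ about $r$. Rescale the targets by $\kappa^{-1/2}$. For a fixed set $S$,

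$$\mathcal I(r)=\tfrac12J_S(H,I+rH)\le2\|H_{SS}\|_F^2\lesssim m^2/n.$$

For an adaptive method, condition on its internal randomness and on the other blocks. By padding, assume it reads exactly $m$ distinct indices $S=(i_1,\dots,i_m)$. Let $\Gamma$ be the Cholesky factor of $I+rH_{SS}$ in this order. Let a dot denote $\partial/\partial r$, and put $X=\Gamma^{-1}\dot\Gamma$.

The innovations $\epsilon=\Gamma^{-1}y_S$ are independent standard Gaussians, and the score is $\epsilon^\top X\epsilon-\operatorname{tr}X$. Row $j$ of the lower triangular matrix $X$ is determined before $\epsilon_j$ is observed. The score is therefore a sum of martingale differences, and

$$\mathcal I(r)=\mathbb E\Big[\|X^\circ\epsilon\|^2+2\sum_jX_{jj}^2\Big],$$

where $X^\circ$ is the strictly lower part of $X$.

The matrix $X+X^\top=\Gamma^{-1}H_{SS}\Gamma^{-\top}$ has norm at most $2\alpha$, so $|X_{jj}|\le\alpha$. Dyadic splitting writes $X^\circ$ as a sum of $\lceil\log_2m\rceil$ matrices, each made of submatrices of $X+X^\top$ with disjoint rows and columns. Hence $\|\dot\Gamma\|=\|\Gamma X\|\lesssim\alpha\log n$. This holds for every sequence of at most $m$ distinct indices.

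For $l<m$ and $i\notin\{i_1,\dots,i_l\}$, let $a_l(i)$ be the entry in column $l$ of the row of $\dot\Gamma$ that $i$ would receive if it were read later. It depends only on $i,i_1,\dots,i_l$. Set $a_l(i)=0$ for other $i$. The norm bound gives $\sum_la_l(i)^2\lesssim\alpha^2\log^2n$.

The coefficients $a_l(i)$ are predictable, so each partial sum $\sum_{l\le j}a_l(i)\epsilon_l$ is sub-Gaussian with variance proxy $O(\alpha^2\log^2n)$. There are at most $n^2$ such sums, and their largest square has mean $O(\alpha^2\log^3n)$. Since

$$(\dot\Gamma\epsilon)_j=\sum_{l<j}a_l(i_j)\epsilon_l+\dot\Gamma_{jj}\epsilon_j,$$

we get $\mathbb E\|\dot\Gamma\epsilon\|^2\lesssim m\alpha^2\log^3n$. Finally, $\|X^\circ\epsilon\|\le\sqrt2\|\dot\Gamma\epsilon\|+\alpha\|\epsilon\|$, so $\mathcal I(r)\lesssim m^2\log^4n/n$.

In both cases, the total variation distance between the observations under the two values of the bit is at most

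$$\tfrac12\int\sqrt{\mathcal I(r)}\,dr\lesssim\frac\eta\kappa\,m\sqrt{\ell_n/n}\le\sqrt{c_1}.$$

Fix $c_1$ so that the distance is at most $1/8$.

**Counting errors.** Draw $\theta$ uniformly. A method that is aborted before reading more than $m$ targets of block $a$ gets $\theta_a$ wrong with probability at least $7/16$. The original method exceeds this budget on at most $M/m\le k/16$ blocks.

Call a block *costly* if its bit is wrong and the true bit wins by at least $\beta$. The expected number of costly blocks is at least $k(7/16-1/16-1/8)=k/4$. So there are at least $k/8$ of them with probability at least $1/7$. Correcting these bits shows that

$$\operatorname{Reg}(\hat\theta)\ge k\beta/8\gtrsim\min\{N,\kappa^2\rho^2k/\ell\}.$$

Some fixed $\theta$ attains at least this probability. ∎

For $k=1$ and $\log N\le M\le cN$, the same pair of models has $\mathbb EL_N\ge2\beta\gtrsim N\eta^2$, while (4) gives $\mathbb EL_M\lesssim\eta^2M^2/(\kappa^2N)$. The factor $(\kappa\rho)^2$ in Theorem 2 is thus of optimal order.

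### F.2 Proof of Proposition 7

Wu and Yang (2018, Table 1) prove the following for some $c_0>0$. Estimating the number of colors in an urn of $n$ balls, with error less than $c_0n$ and probability $0.9$, requires $\Omega(n/\log n)$ draws with replacement.

Let the inputs be the colors of $N$ draws from an urn of $n=\lfloor N/T\rfloor$ balls. At most $ne^{-T}$ colors are missed in expectation. For a large constant $T$, the number $D$ of distinct inputs is therefore within $c_0n/4$ of the number of colors, with probability $0.98$. If $n_1,\dots,n_D$ are the multiplicities, then

$$-2\log p(y)=N\log2\pi+y^\top K^{-1}y+\sum_{j\le D}\log(1+(\kappa-1)n_j).$$

The quadratic form has law $\chi^2_N$. For $\kappa\ge2$ and large $N$, the right side is within $5N$ of $D\log(\kappa-1)$ with probability $0.98$.

An estimate of $\log p(y)$ within $N$ then determines $D$ within $7N/\log(\kappa-1)$, which is at most $c_0n/4$ for a large constant $\kappa$. The $M$ observed targets can be simulated from the $M$ observed colors. We have thus solved the urn problem with $M$ draws. ∎

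### F.3 Proof of Proposition 8

Model 0 has kernel $xx'$ and unit noise. Model 1 has zero kernel and noise variance two. The dataset consists of $N-1$ copies of $((N-1)^{-1/2},3)$ and one point $(z,0)$, where $z\in\{0,1\}$. The Sherman–Morrison formula gives

$$2\log\frac{p_0(y)}{p_1(y)}=9(N-1)\Big(\frac1{2+z}-\frac12\Big)+N\log2-\log(2+z).$$

For $N\ge4$, this is at least $N/2$ when $z=0$ and at most $-N/2$ when $z=1$. With probability $1-M/N$, the subset omits the only point on which the datasets differ. ∎

## G UTILITY PROOFS

**Lemma 9.** Let $G\succ0$ be $n\times n$ with diagonal at most $u$. Let $2\le b\le n$, $h=\lfloor b/2\rfloor$ and $a=3un/b$. Let $S$ be the set of indices seen in $2h$ independent uniform draws. For every vector $d$ and symmetric $\Delta$,

$$\mathbb E\,d_S^\top G_{SS}^{-1}d_S\ge d^\top(G+aI)^{-1}d,\qquad\mathbb EJ_S(\Delta,G)\ge J(\Delta,G+aI).$$

Both random quantities increase with $S$. Hence the bounds also hold for a uniform $b$-subset.

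*Proof.* Let $g_i$ be the columns of $G^{1/2}$, let $\Pi_S$ project onto $\operatorname{span}\{g_i:i\in S\}$, and put $T=G^{-1/2}\Delta G^{-1/2}$. The two quantities equal $\|\Pi_SG^{-1/2}d\|^2$ and $\|\Pi_ST\Pi_S\|_F^2$, so they increase with $S$. Completing $S$ at random to size $b$ gives a uniform $b$-subset.

Let $\Pi_1,\Pi_2$ be the projections for the first and last $h$ draws, and let $\bar\Pi$ be their common mean. For $w\in\mathbb R^n$, the vector $z=\frac nh\sum_{l\le h}w_{i_l}g_{i_l}$ lies in the range of $\Pi_1$. Since $h\ge b/3$,

$$\mathbb Ez=G^{1/2}w,\qquad\mathbb E\|z\|^2\le w^\top(G+aI)w.$$

Take expectations in $x^\top\Pi_1x\ge2x^\top z-\|z\|^2$ and maximize over $w$. This yields

$$\bar\Pi\succeq G^{1/2}(G+aI)^{-1}G^{1/2},$$

which proves the first bound. By independence of the two halves,

$$\mathbb EJ_S(\Delta,G)\ge\mathbb E\|\Pi_1T\Pi_2\|_F^2=\operatorname{tr}(T\bar\Pi T\bar\Pi)\ge J(\Delta,G+aI).\qquad∎$$

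**Lemma 10.** In the setting of Lemma 9, suppose that $-G\preceq\Delta\preceq G$, and let $B$ be a uniform $b$-subset. With probability at least $1-e^{-t}$,

$$J\big(\Delta,G+(7un/b)I\big)\le2J_B(\Delta,G)+67t .$$

*Proof.* Put $G'=G+uI$, and define $g_i,\Pi_S,T$ as above using $G'$. Then $\|T\|\le1$. Couple $S\subseteq B$ and let $f=J_S(\Delta,G')$. We have $f\le J_B(\Delta,G)$, and Lemma 9 gives $\mathbb Ef\ge J(\Delta,G+(7un/b)I)$.

Let $f_l$ be the value of $f$ without the $l$-th draw. If that draw is duplicated, then $f_l=f$. Otherwise, removing its index $i$ subtracts $\zeta_i\zeta_i^\top$ from $\Pi_S$, where $\zeta_i$ is the normalized $i$-th vector of the basis dual to $(g_j)_{j\in S}$. With $T_S=\Pi_ST\Pi_S$,

$$0\le f-f_l=2\|T_S\zeta_i\|^2-(\zeta_i^\top T_S\zeta_i)^2\le2 .$$

The dual basis has Gram matrix $(G'_{SS})^{-1}\preceq I/u$, and its vectors have squared norm at least $1/G'_{ii}\ge1/(2u)$. Hence $\sum_i\zeta_i\zeta_i^\top\preceq2I$, and $\sum_l(f-f_l)\le4f$.

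We use the following inequality of McDiarmid and Reed (2006). Let $Y\ge0$ be a function of independent variables, and let $Y_l$ not depend on the $l$-th. If $0\le Y-Y_l\le1$ and $\sum_l(Y-Y_l)\le a_0Y$, then

$$\mathbb P(Y\le\mathbb EY-x)\le\exp\Big(-\frac{x^2}{2(a_0\mathbb EY+x/3)}\Big).$$

With $Y=f/2$ and $a_0=4$, this gives $\mathbb P(f\le\mathbb Ef/2)\le e^{-3\mathbb Ef/200}$. So either $\mathbb Ef\le67t$, or $\mathbb Ef\le2f$ with the required probability. ∎

The last lemma uses the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). Let $Y$ be the sum of a uniform sample from a collection of positive semidefinite matrices of order $n_0$ and norm at most $\nu$. If $\mathbb EY=I$, then

$$\mathbb P\big(\lambda_{\min}(Y)\le\tfrac12\big)\le n_0e^{-1/(8\nu)},\qquad\mathbb P\big(\lambda_{\max}(Y)\ge2\big)\le n_0e^{-1/(8\nu)}.\tag{12}$$

**Lemma 11.** Let $\phi_1,\dots,\phi_n$, with $n\le N$, have squared norms at most $u$, and let $S$ be a uniform $b$-subset. Put $F=\sum_i\phi_i\phi_i^\top$, $F_S=\sum_{i\in S}\phi_i\phi_i^\top$, $\tau=t+\log N$ and $\lambda=16u\tau n/b$. With probability at least $1-2e^{-t}$,

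$$F\preceq\frac{2n}bF_S+\lambda I\qquad\text{and}\qquad\frac nbF_S\preceq2F+\lambda I .$$

*Proof.* If $b<16\tau$, then $\lambda>un$ and both claims hold deterministically. Otherwise, work in the span of the $\phi_i$ and apply (12) to the matrices

$$(F+\lambda I)^{-1/2}\Big(\frac nb\phi_i\phi_i^\top+\frac\lambda bI\Big)(F+\lambda I)^{-1/2}.$$

Their norms are at most $un/(b\lambda)+1/b\le1/(8\tau)$, and their sampled sum has mean $I$. Rearranging $\frac12I\preceq Y\preceq2I$ gives the claims. ∎
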